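# The Size of Walk-Preserving Static Representations of Temporal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed line graph expansion turns the temporal walks of a graph with $m$ temporal edges into static walks, at the price of up to $\Theta(m^2)$ edges. We determine how far this size can be reduced. We allow any edge-labeled static graph with edge, start and stop weights that counts the label sequences of the temporal walks of length at most $k$. It must use one edge per step, and waiting times are not recorded. For unrestricted label alphabets, the optimal worst-case number of edges is $\Theta(m\log^2 m/\lambda_j^2)$ for $k=2j-1$ and $\Theta(m\log^2 m/\lambda_j)$ for $k=2j$. Here $\lambda_j$ is the $j$-fold iterated logarithm of $m$, cut off at $1$. In particular, preserving all lengths takes $\Theta(m\log^2m)$ edges. The upper bounds use only the weights $0$ and $1$, and the lower bounds hold for arbitrary real weights. For two labels and nonnegative weights, we give infinitely many graphs that need $\Omega(m\log^2m/(\log\log m)^4)$ edges, already for $k=O(\log m)$.

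**Keywords:** Temporal graphs, Kernels, Lower bounds, Weighted automata

## 1 Introduction

Learning methods for static graphs can be applied to temporal graphs once the order of contacts has been encoded in a static graph. Oettershagen, Kriege, Morris and Mutzel [8] compare three such encodings for classifying dissemination processes. Their *reduced graph* loses information. Their *static expansion* has linear size, but it spends edges on waiting, so a short temporal walk may become a long static one. Only their *directed line graph expansion* matches temporal and static walks step by step, and its size can be quadratic. This growth occurs in practice: in [9], a network with 4.6 million temporal edges expands to 1.7 billion edges.

As an example, take two persons who meet on $m$ days. Information received at one meeting can be returned at any later one, and the directed line graph expansion has edges for all $\binom m2$ pairs of meetings. These pairs are highly structured, so one may hope for an encoding that matches walks step by step and has linear size.

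We show that the quadratic growth can be avoided, but that linear size is impossible in general. With unrestricted labels, the optimum depends on the walk length $k$, and it stops growing at about $k=2\log^* m$.

### 1.1 Contributions

We study weighted static graphs that reproduce the feature vector of the temporal random walk kernel, with one edge per step and without waiting times (Definition 1).

1. We introduce the *prefix expansion*. It preserves all temporal walks with $O(m\log^2m)$ edges, and the walks of length at most $k$ with the sizes in Table 1.
2. For unrestricted label alphabets, we prove that these sizes are optimal for every $k$, up to an absolute constant. This holds even for two vertices, and even if negative weights let unwanted walks cancel.
3. For nonnegative weights, we prove a lower bound of $\Omega(m\log^2m/(\log\log m)^4)$, for infinitely many $m$, with only two labels and walks of length $O(\log m)$. Labels change only from $0$ to $1$, as in the susceptible-infected model.

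### 1.2 Related Work

Directed line graph expansions are used for kernels [8] and centralities [9], and the similar temporal event graphs are used for message passing [4]. We are not aware of earlier work on the smallest static graph with the same labeled walks as a temporal graph.

The closest results concern nondeterministic automata without $\varepsilon$-transitions, see the survey [3]. Hromkovič, Seibert and Wilke [6] convert a regular expression of size $n$ into such an automaton with $O(n\log^2n)$ transitions. Our construction for unbounded length adapts their idea of common follow sets. For the language of increasing words over $n$ letters, they prove a lower bound of $\Omega(n\log n)$. Lifshits [7] raised it to $\Omega(n\log^2n/\log\log n)$ and Schnitger [13] to $\Omega(n\log^2 n)$.

Two cases of our first lower bound are therefore known. Unbounded length with nonnegative weights follows from [13]. The case $k=2$ amounts to the $\Omega(n\log n)$ bound for depth-two linear circuits computing prefix sums, see [12]. We go beyond these by allowing cancellations at every length and by finding the exact order for each $k$. Our main lemma is a linear-algebraic form of the chronogram method of Fredman and Saks [2]. It uses the refinement of Pătraşcu and Tarniţă [11] and the bit-reversal order, as in [10].

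For regular expressions, a large alphabet is essential: over two letters, $n2^{O(\log^*n)}$ transitions suffice [13]. Section 5 shows that temporal graphs with two labels admit no comparable saving. Stronger lower bounds are known for removing $\varepsilon$-transitions from arbitrary automata [5], but by our upper bound they do not transfer to temporal graphs.

## 2 Preliminaries

Logarithms have base two, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

We use the model of [8]. A *temporal graph* $\mathbf G=(V,\mathbf E,l)$ has temporal edges $(\{u,v\},t)$ with $u\ne v$ and $t\in\mathbb N$. Vertex $v$ has label $l(v,t)\in\Sigma$ at time $t$. Each temporal edge has two *traversals*, $(u,v,t)$ and $(v,u,t)$. The *letter* of $(u,v,t)$ is $(l(u,t),l(v,t+1))$.

A *temporal walk* of length $r$ is a sequence of traversals $(v_i,v_{i+1},t_i)$, $1\le i\le r$, with $t_1<\dots<t_r$. Its *word* is the sequence of their letters. Let $\phi(\mathbf G)_s$ be the number of temporal walks with word $s$. The temporal random walk kernel is the inner product of these vectors, restricted to words of length $1,\dots,k$.

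### 2.1 Static Representations

We allow start and stop weights, as is common for random walk kernels [14].

**Definition 1.** A *static representation* $H$ is a directed multigraph. Every edge has a letter and a real weight, and every vertex $q$ has a real start weight $\alpha_q$ and stop weight $\omega_q$. Let $A_x$ be the weighted adjacency matrix of the edges with letter $x$. We call $H$ *$k$-exact* for $\mathbf G$, where $1\le k\le\infty$, if
$$\alpha^{\top}A_{s_1}\cdots A_{s_r}\,\omega=\phi(\mathbf G)_s$$
for all words $s=s_1\cdots s_r$ with $1\le r\le k$. The *size* $|H|$ is the number of edges.

The graph $H$ may depend on $\mathbf G$ in any way. The directed line graph expansion has a vertex for each traversal, labeled by its letter, and an edge for each temporal walk of length two. It becomes an $\infty$-exact representation if we add a start vertex with edges to all others, move the letters to the incoming edges, and allow stopping everywhere.

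For $m\ge2$, let $\lambda_1=\log m$ and $\lambda_{i+1}=\max\{1,\log\lambda_i\}$. The least $i$ with $\lambda_i=1$ is $\log^*m$. We set $B_\infty(m)=m\log^2m$ and
$$B_{2j-1}(m)=\frac{m\log^2m}{\lambda_j^2},\qquad B_{2j}(m)=\frac{m\log^2m}{\lambda_j}.$$
Throughout, $M=\log m$.

## 3 An Expansion of Optimal Size

**Table 1:** Optimal worst-case size of a $k$-exact representation, for unrestricted labels.

| Walk length $k$ | Size of static graph |
|---|---|
| $1$ | $\Theta(m)$ |
| $2$ | $\Theta(m\log m)$ |
| $3$ | $\Theta(m\log^2m/(\log\log m)^2)$ |
| $4$ | $\Theta(m\log^2m/\log\log m)$ |
| $5$ | $\Theta(m\log^2m/(\log\log\log m)^2)$ |
| $2\log^*m-1\le k\le\infty$ | $\Theta(m\log^2m)$ |

**Theorem 3.1.** *Let $m\ge2$ and $1\le k\le\infty$. The following hold with constants independent of $k$.*

1. *Every temporal graph with $m$ temporal edges has a $k$-exact representation of size $O(B_k(m))$ with weights in $\{0,1\}$.*
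2. *There is a temporal graph with two vertices, $m$ temporal edges and $m+1$ labels for which every $k$-exact representation has size $\Omega(B_k(m))$.*

We prove the first part here and the second in Section 4.

### 3.1 Comparing Time Stamps

**Definition 2.** An *$(a,b)$-scheme* assigns to every time stamp $t$ a set $\mathrm{Arr}(t)$ of size at most $a$ and a set $\mathrm{Dep}(t)$ of size at most $b$, such that $|\mathrm{Arr}(s)\cap\mathrm{Dep}(t)|=[s<t]$ for all $s,t$.

**Lemma 3.2.** *Let $\rho\ge2$ be an integer and $D=\lceil M/\log\rho\rceil$. Any set of at most $m$ time stamps has a $(\rho D,D)$-scheme and a $(D,\rho D)$-scheme.*

*Proof.* Replace the time stamps by their ranks $0,1,\dots$, written with $D$ digits in base $\rho$. Let $\mathrm{Dep}(t)$ consist of the nonempty prefixes of $t$. Let $\mathrm{Arr}(s)$ consist of the strings obtained from a nonempty prefix of $s$ by increasing its last digit. A common element must end at the first digit in which $s$ and $t$ differ, and it exists exactly if $s<t$. For the second scheme, reverse the order and exchange the two families. ∎

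### 3.2 Prefix Expansion

**Definition 3 (Prefix expansion).** Let $k$ be finite, and fix schemes $(\mathrm{Arr}_i,\mathrm{Dep}_i)$ for $1\le i<k$. The graph $\mathit{PE}_k(\mathbf G)$ has a source, a sink, and vertices of the form $(v,i,c)$. For a traversal $(u,v,t)$ and a *step* $i\in\{1,\dots,k\}$, define:

- its *tails*: the source if $i=1$, and otherwise all $(u,i-1,c)$ with $c\in\mathrm{Dep}_{i-1}(t)$;
- its *heads*: the sink and, if $i<k$, all $(v,i,c)$ with $c\in\mathrm{Arr}_i(t)$.

Every tail is joined to every head by an edge of weight $1$ carrying the letter of the traversal. The source has start weight $1$ and the sink has stop weight $1$. All other start and stop weights are $0$.

For $k=\infty$ we use one scheme and omit the step. The tails are then the source and all $(u,c)$ with $c\in \mathrm{Dep}(t)$. The heads are the sink and all $(v,c)$ with $c\in\mathrm{Arr}(t)$.

**Proposition 3.3.** *There is a word-preserving bijection between the source-to-sink walks of $\mathit{PE}_k(\mathbf G)$ and the temporal walks of $\mathbf G$ of length $1,\dots,k$. Hence $\mathit{PE}_k(\mathbf G)$ is $k$-exact.*

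*Proof.* Let the $i$-th edge of a source-to-sink walk come from the traversal $(u_i,v_i,t_i)$. The vertex between edges $i$ and $i+1$ shows that $v_i=u_{i+1}$. Its last component lies in $\mathrm{Arr}_i(t_i)\cap\mathrm{Dep}_i(t_{i+1})$, so $t_i<t_{i+1}$. Conversely, along a temporal walk each of these intersections has exactly one element. These elements determine exactly one source-to-sink walk. ∎

The cost of a step is its number of tails times its number of heads. The first step has one tail, so it can afford many heads. This leaves the second step with fewer tails, and the saving propagates towards the middle of the walk.

**Proposition 3.4.** *The schemes can be chosen such that $|\mathit{PE}_k(\mathbf G)|=O(B_k(m))$ for $k=\infty$ and for all $k\le2\log^*m-2$.*

*Proof.* For $k=\infty$ take $\rho=2$. Each of the $2m$ traversals then contributes $O(M^2)$ edges.

Otherwise let $j=\lceil k/2\rceil<\log^*m$, so that $\lambda_i=2^{\lambda_{i+1}}$ for $i<j$. For each $i<j$, Lemma 3.2 with $\rho=\lceil\sqrt{\lambda_i}\rceil$ gives a $(6M\sqrt{\lambda_i},\,3M/\lambda_{i+1})$-scheme. We use it as scheme $i$, and its mirror image as scheme $k-i$. For even $k$, the remaining scheme $j$ uses $\rho=2$.

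For $i<j$, the steps $i$ and $k+1-i$ each cost
$$O\big((M/\lambda_i)\cdot M\sqrt{\lambda_i}\big)=O\big(M^2\,2^{-\lambda_{i+1}/2}\big)$$
edges per traversal. Since $\lambda_i\ge\lambda_{i+1}+1$ for $i<j$, these costs sum to $O(M^22^{-\lambda_j/2})=O(M^2/\lambda_j^2)$. For odd $k$, the middle step costs $O(M^2/\lambda_j^2)$. For even $k$, the two middle steps cost $O(M^2/\lambda_j)$. ∎

For $k\ge2\log^*m-1$ we have $B_k=B_\infty$ and use $\mathit{PE}_\infty(\mathbf G)$. This proves the first part of Theorem 3.1.

Note that waiting times have to be left out. Two vertices meeting at the times $2,4,\dots,2^m$ produce $\binom m2$ different waiting times. If these are recorded as edge labels, each needs its own edge.

## 4 Lower Bound for Arbitrary Weights

Let $\mathbf G_m$ have two vertices, joined at the times $1,\dots,m$, both with label $t$ at time $t$. We abbreviate the letter $(t,t+1)$ by $t$. Every increasing word belongs to two temporal walks. After halving $\alpha$, a $k$-exact representation therefore satisfies
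$$\alpha^\top A_{t_1}\cdots A_{t_k}\omega=[t_1<\dots<t_k].\tag{1}$$

With negative weights, single walks of $H$ need not correspond to temporal walks. We argue with vectors instead, and remove factors from both ends of (1) while keeping the boundary vectors sparse.

### 4.1 Combinations with Disjoint Supports

Given vectors $x_0,\dots,x_{n-1}$, a *witness* for an index $t$ is a linear combination $\sum_ic_ix_i$ with $\sum_{i<t}c_i=1$.

**Lemma 4.1.** *Let $n=2^L$ and $a\ge1$, and suppose that*
$$R=\frac{L}{76\log(2+a/L)}\ge1.$$
*If each of $x_0,\dots,x_{n-1}$ has at most $a$ nonzero entries, then at least $3n/4$ indices have at least $R$ witnesses with pairwise disjoint supports.*

*Proof.* Set $y=2+a/L$, $b=\lceil2\log y\rceil+16$, $\beta=2^b$ and $p=\lfloor L/b\rfloor-1$. Then $b\le19\log y\le L/4$. Using $2^b/b\ge2^{b/2}\ge256y$, we get
$$p\ge\frac L{2b}\ge2R\qquad\text{and}\qquad\beta p\ge128a.\tag{2}$$

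Place the vectors on a cycle of length $n$, with $x_{\pi(i)}$ at position $i$, where $\pi$ reverses the $L$ bits of $i$. Starting at a uniformly random position, cut off consecutive blocks $X_1,\dots,X_p$ of lengths $\beta,\dots,\beta^p$. They fit on the cycle, since $2\beta^p\le n$. The block $X_s$ contains every residue modulo $\beta^s$ once. Hence $\pi(X_s)$ has one point in each of the $\beta^s$ equal intervals that partition $\{0,\dots,n-1\}$.

A position *touches* the coordinates in which its vector is nonzero. Let $J_s$ be the set of coordinates touched both by $X_s$ and by an earlier block. We say that $X_s$ *serves* $t$ if $t$ has a witness that combines only vectors from $X_s$ and vanishes on $J_s$. Such witnesses from different blocks have disjoint supports.

By linear duality, $X_s$ fails to serve $t$ only if the step vector $([\pi(i)<t])_{i\in X_s}$ lies in the span of the vectors $(x_{\pi(i)}(q))_{i\in X_s}$, $q\in J_s$. Distinct nonzero step vectors are linearly independent, so this span contains at most $|J_s|+1$ step vectors. Each of them arises from at most $2n/\beta^s$ indices $t$. Thus the average over $t$ of the number of failing blocks is at most
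$$\sum_{s=1}^p\frac{2(|J_s|+1)}{\beta^s}.\tag{3}$$

To bound this sum, *link* each position touching a coordinate to the next position on the cycle that touches it. There are at most $an$ links. Every coordinate in $J_s$ has a link from $X_1\cup\dots\cup X_{s-1}$ into $X_s$. A link of length $g$ can lie in this way only if $g\le2\beta^s$, and only for at most $\min\{g,2\beta^{s-1}\}$ starting positions. Moreover,
$$\sum_{s\ge 1:\;2\beta^s\ge g}\frac{\min\{g,2\beta^{s-1}\}}{\beta^s}\le\frac2\beta+\Big(\frac2\beta+\frac2{\beta^2}+\cdots\Big)\le\frac6\beta .$$
Hence the expectation of (3) is at most $(12a+4)/\beta\le16a/\beta$, which is at most $p/8$ by (2).

Fix a starting position for which (3) is at most $p/8$. By Markov's inequality, at least $3n/4$ indices are served by at least $p/2\ge R$ blocks. ∎

### 4.2 Proof of the Second Part of Theorem 3.1

Every letter needs an edge, so $|H|\ge m$. This covers $k=1$ and bounded $m$. We may thus assume that $m$ is large and $k\ge2$. We may also assume $k\le2\log^*m-1$, because a larger $k$ strengthens the requirement on $H$ and leaves $B_k$ unchanged.

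Write $2|H|/m=\gamma M^2$. At least $m/2$ letters $t$ are *sparse*, meaning that $A_t$ has at most $\gamma M^2$ nonzero entries. Let $K=456$. If $\gamma>1/K$ we are done, so let $\gamma\le1/K$.

**Claim.** For $1\le i\le k/2$ there is a set $S_i$ of sparse letters whose size is a power of two and at least $m/2^{i+1}$, with the following property. There are row vectors $x_t$ and column vectors $y_t$, $t\in S_i$, each with at most $K\gamma\lambda_iM$ nonzero entries, such that for $r=k-2i$ and all $t_0,\dots,t_{r+1}\in S_i$,
$$x_{t_0}A_{t_1}\cdots A_{t_r}\,y_{t_{r+1}}=[t_0<\dots<t_{r+1}].\tag{4}$$

For $i=1$, take $x_t=\alpha^\top A_t$ and $y_t=A_t\omega$, and use (1).

Suppose the claim holds for $i$. Then $L=\log|S_i|$ lies between $M/2$ and $M$. Apply Lemma 4.1 with $a=\lambda_iM$ to the vectors $x_t$, and to the vectors $y_t$ in reverse order. We have $\log(2+a/L)\le\log(4\lambda_i)\le3\lambda_{i+1}$. So there is a set $S_{i+1}$, consisting of half of $S_i$, whose letters have at least
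$$R_i=\frac{M}{K\lambda_{i+1}}\ge1$$
disjointly supported left witnesses, and as many right witnesses.

Let $r\ge1$, let $z$ be a left witness for $t_1$, and let $z'$ be a right witness for $t_r$. Taking the corresponding linear combination of the equations (4) gives
$$zA_{t_1}\cdots A_{t_r}z'=[t_1<\dots<t_r].\tag{5}$$

Now let $r\ge2$ and $t\in S_{i+1}$. The supports of the left witnesses for $t$ select disjoint sets of rows of $A_t$. For one witness $z$, these rows contain at most $\gamma M^2/R_i=K\gamma\lambda_{i+1}M$ nonzero entries. We take $zA_t$ as the new $x_t$. Symmetrically, we take a suitable $A_tz'$ as the new $y_t$. By (5), this proves the claim for $i+1$.

*Odd length.* Let $k=2j-1$ and $i=j-1$, so $r=1$. Fix $t\in S_{i+1}$. By (5), $zA_tz'=1$ for every pair of a left and a right witness for $t$. These pairs select at least $R_i^2$ disjoint submatrices of $A_t$, and each contains a nonzero entry. Therefore $\gamma\ge1/(K\lambda_j)^2$.

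*Even length.* Let $k=2j$ and $i=j$, so (4) reads $x_sy_t=[s<t]$. If $K\gamma\lambda_j\ge1$ we are done. Otherwise Lemma 4.1 applies with $a=M$. It gives a letter $t$ with at least $M/K$ disjointly supported left witnesses $z$. Each satisfies $zy_t=1$, so $y_t$ has at least $M/K$ nonzero entries. Therefore $\gamma\ge1/(K^2\lambda_j)$.

In both cases $|H|=\gamma mM^2/2=\Omega(B_k(m))$. ∎

The proof uses only (1) and works over any field. It thus gives the same lower bound for the number of transitions of $\varepsilon$-free weighted automata computing the indicator function of the increasing words of length $k$.

## 5 Lower Bound for Two Labels

The experiments in [8] use only the labels *susceptible* and *infected*. Short walks are then cheap. For $k\le\frac12\log m$, the tree of all words, with the counts as stop weights, has size $O(4^k)=O(m)$. We show that walks longer by a constant factor already force almost the full bound.

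**Theorem 5.1.** *For infinitely many $m$ there are a length $k=O(\log m)$ and a temporal graph with $m$ temporal edges and labels in $\{0,1\}$, changing only from $0$ to $1$, such that every $k$-exact representation with nonnegative weights has size*
$$\Omega\!\left(\frac{m\log^2m}{(\log\log m)^4}\right).$$

The graph consists of a core of large girth and two binary trees, which spell out where a walk enters and leaves the core. A representation may try to simulate parts of the core while it is reading the trees. We choose the spelling so that this gains only $O(\log\log m)$ steps.

Let $d=2^\Lambda$ for a large integer $\Lambda$, and set $\sigma=4\lceil\log\Lambda\rceil+1$ and $h=10\sigma$. Asymptotic statements refer to $\Lambda\to\infty$.

### 5.1 Construction

**The core.** Erdős and Sachs [1] proved that for all $r,g\ge3$ there is an $r$-regular graph of girth at least $g$ with at most $4r^g$ vertices. Take $r=2d$ and $g=4h+2$, form disjoint copies, and pass to the bipartite double cover. This gives a $2d$-regular bipartite graph of girth at least $4h+2$ with $N$ vertices on each side, where $d^{5h}\le N\le2d^{5h}$. By König's theorem, it splits into $2d$ perfect matchings.

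The core has layers $V_0,\dots,V_h$, which are copies of the two sides in alternation. Between $V_{i-1}$ and $V_i$ we use the first $d$ matchings for odd $i$ and the other $d$ for even $i$. In each case the matchings get the times $1,\dots,d$. The projection to the bipartite graph is injective on the edges at each vertex, so the core also has girth at least $4h+2$.

A *route* is a path of length $h$ from $V_0$ to $V_h$ with increasing times. By the girth, it is determined by its ends.

**Names.** Let $\ell=\lceil\log N\rceil+\Lambda$. For each $c\in\{0,1\}^\Lambda$ choose an injection $\psi_c\colon V_0\to\{0,1\}^{\lceil\log N\rceil}$. The $d$ strings $\psi_c(v)c$ are the *entry names* of $v$.

Two vertices of $V_0$, possibly equal, are *close* if they have routes to a common vertex. A name is *bad* if it can be written as $xy$ such that, for some $x'\ne x$ and $y'\ne y$ of the same respective lengths, both $\{xy,x'y\}$ and $\{xy',x'y'\}$ are pairs of names of close vertices. Other names are *good*.

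**Lemma 5.2.** *The injections can be chosen such that an $o(1)$ fraction of the names is bad.*

*Proof.* Choose them independently and uniformly. Every vertex is close to at most $d^{2h}$ vertices. So there are at most $\ell\,(Nd\cdot d^{2h+1})^2$ choices for the length of $x$ and for the four distinct pairs $(v,c)$ that are to receive the four names. Once the names $xy$ and $x'y'$ are exposed, the other two are prescribed. They occur with probability at most $(N-3)^{-2}$. The expected number of bad names is therefore at most $4\ell d^{4h+4}=o(Nd)$. ∎

We fix such names, and choose *exit names* for $V_h$ symmetrically.

**Trees and labels.** We allow nonpositive times, which can be removed by a shift.

The *entry tree* is the binary tree of all prefixes of entry names. Its edges between depths $i-1$ and $i$ have time $i-\ell-1$. Every leaf is joined at time $0$ to the vertex it names. The root has a pendant edge of time $-\ell-2$. The *exit tree* is attached to $V_h$ in the same way, with every time $t$ replaced by $d+1-t$.

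A tree vertex other than a root is permanently labeled by the last bit of its prefix. The entry root changes from $0$ to $1$ at time $-\ell$, and the exit root does so at time $d+\ell+3$. All other vertices have label $0$.

Each tree has fewer than $4Nd$ edges, so $hNd\le m\le2hNd$. The two pendant vertices have distance $k=2\ell+h+4=O(\log m)$.

A word has a *jump* wherever consecutive letters $(a,b),(a',b')$ satisfy $b\ne a'$. A temporal walk can jump only after the entry pendant edge or before the exit pendant edge. These are the earliest and the latest edge of the graph.

Hence a temporal walk of length at most $k$ with two jumps has length exactly $k$. It spells an entry name, follows a route, and spells an exit name backwards. We call its word *full*. A full word determines both names, and therefore the route. Every route, with any names of its ends, gives a full word.

### 5.2 Structure of a Representation

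Let $H$ be $k$-exact with nonnegative weights, and delete its edges of weight zero. A *run* is a walk from a vertex of positive start weight to a vertex of positive stop weight. A nonempty word of length at most $k$ has a run exactly if it belongs to a temporal walk. A run is *full* if its word is.

The vertex reached after $p$ edges of a full run has *position* $p$. From now on we consider only the positions $2,\dots,k-2$ and the edges between them. Passing *through* a vertex or edge always refers to this part of a run.

Suppose that two full runs pass through $q$ at positions $p\le p'$. Splice the beginning of the first run with the end of the second. The result has two jumps and length $k+p-p'\le k$. It is therefore full, and $p=p'$. So each vertex has at most one position, and splicing full runs always gives full runs.

At position $p$, the first $\min\{p-1,\ell\}$ bits of the entry name have been read. Call $q$ *entry-settled* if all full runs through $q$ agree on the remaining bits. Symmetrically, $q$ is *exit-settled* if they agree on all but the first $\min\{k-p-1,\ell\}$ bits of the exit name. A vertex with a position is *settled* if it has both properties.

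**Lemma 5.3.** *For every settled vertex $q$, the routes of all full runs through $q$ share a core vertex $v(q)$. If $v(q)\notin V_0\cup V_h$, there is an integer threshold $\theta(q)$ such that they all enter $v(q)$ by an edge of time less than $\theta(q)$ and leave it by an edge of time at least $\theta(q)$.*

*Proof.* Splicing two full runs at $q$ keeps the entry name of the first and the exit name of the second. So our family of routes connects each of its start vertices to each of its end vertices. Its union lies within distance $2h$ of one start vertex, and by the girth it is a tree.

Suppose that the routes from $u$ to $w$ and from $u'$ to $w'$ were disjoint. Then some edge of the tree would separate them. The routes from $u$ to $w'$ and from $u'$ to $w$ would use this edge in opposite directions, although routes only ascend the layers. Thus the routes intersect pairwise. By the Helly property of subtrees, they share a vertex $v(q)$.

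Since paths in a tree are unique, the route from $u$ to $w'$ follows the first route up to $v(q)$ and the second one afterwards. Hence every entering time is smaller than every leaving time. Let $\theta(q)$ be the least leaving time. ∎

We fix $v(q)$ and $\theta(q)$ for every settled $q$. The index of the layer containing $v(q)$ is the *level* of $q$.

**Lemma 5.4.** *On a full run with two good names, the settled vertices form a nonempty contiguous segment. Its first vertex is incident with an edge of the run such that all full runs through this edge have the same entry name. The same holds for its last vertex and the exit name.*

*Proof.* The successor of an entry-settled vertex on the run is entry-settled, because every full run through the successor can be spliced with the beginning of ours. So the entry-settled vertices are those from some position $p\le\ell+1$ on. Symmetrically, the exit-settled vertices are those up to some position $p'\ge k-\ell-1$. This proves the first assertion.

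If $p=2$, the vertex at position $2$ determines the bits $2,\dots,\ell$ of the entry name. The letter of its outgoing edge contains the first bit.

If $p>2$, let $q$ be the vertex at position $p-1$. Write our entry name as $xy$, where $x$ is the part read at $q$. As $q$ is not entry-settled, some full run through $q$ has a remaining part $y'\ne y$. Suppose that some full run through $q$ has a read part $x'\ne x$. Splicing gives full runs with the names $xy$ and $x'y$ and a common exit name, and likewise for $xy'$ and $x'y'$. Then $xy$ is bad, a contradiction.

So $q$ determines the first $p-2$ bits. The letter of the next edge contains bit $p-1$, and the head of this edge determines the remaining bits. ∎

An edge $(q,q')$ of $H$ *crosses* a core edge $e$ if $q$ and $q'$ are settled, $v(q)$ is the lower end of $e$, and $v(q')$ is its upper end. Each edge of $H$ crosses at most one core edge.

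### 5.3 Counting with a Random Route

Write $|H|=C\,hNd$ and $R=\lfloor\Lambda/(10\log\Lambda)\rfloor$. We will show that $C\ge R^2/60$, so we may assume $C\le\Lambda^2$. Let $g_r=\Lambda^{5r}$ for $0\le r\le R$, and note that $g_R\le\sqrt d$.

We draw a random path as follows.

1. For $1\le i<h$, independently choose a uniform *scale* $r_i\in\{1,\dots,R\}$ and then a uniform *gap* $\delta_i\in\{1,\dots,g_{r_i}\}$.
2. Choose $t_1\in\{1,\dots,d\}$ uniformly, and define $t_{i+1}\in\{1,\dots,d\}$ by $t_{i+1}\equiv t_i+\delta_i\pmod d$.
3. From a uniform vertex of $V_0$, ascend along the edges $e_1,\dots,e_h$ with times $t_1,\dots,t_h$.
4. Choose a uniform name for each end of the path.

Since the core consists of perfect matchings, the following hold.

- **(P1)** Each $e_i$ is uniform among the $Nd$ edges between $V_{i-1}$ and $V_i$, and independent of the sequence of scales and gaps.
- **(P2)** Two prescribed consecutive edges lie on the path with probability at most $\Lambda^{-5}/(Nd)$.
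- **(P3)** Each name is uniform among the names on its side. Its last $\Lambda$ bits are uniform and independent of the path.

The path is a route unless the times wrap around, which has probability at most $h/\sqrt d$. Fix one run for every full word. Whenever the path is a route, this gives a random run.

An edge of $H$ is *rare* if the random run passes through it with probability less than $\Lambda^{-4}/(Nd)$. The probability of passing through some rare edge is at most $Ch\Lambda^{-4}=o(1)$. Thus, with probability $1-o(1)$, the outcome is *regular*: the path is a route, both names are good, and the run passes through no rare edge.

An index $i\in\{2,\dots,h-1\}$ is *tight* if the outcome is regular and three consecutive edges of the run cross $e_{i-1}$, $e_i$ and $e_{i+1}$, in this order.

**Lemma 5.5.** *Every regular outcome has at least $h/2$ tight indices.*

*Proof.* Suppose that the routes of all full runs through some edge of $H$ share two vertices at least two layers apart. By the girth, they share the path between these vertices. Then the edge is rare by (P2).

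Hence the level changes by at most one along each edge of the settled segment. By Lemma 5.4 and the same observation, the segment starts at level at most $1$ and ends at level at least $h-1$. For $2\le i\le h-1$, let $f_i$ be its first edge whose head has level $i$. Then $f_i$ crosses $e_i$, and the edges $f_2,\dots,f_{h-1}$ occur in this order.

Let the tail of $f_i$ have position $p$. If $p\le\ell+1-\sigma$, all full runs through $f_i$ agree on the last $\sigma$ bits of the entry name, and their routes contain $e_i$. By (P1) and (P3), this has probability at most $2^{-\sigma}/(Nd)$, so $f_i$ would be rare. Therefore $p\ge\ell+2-\sigma$. The symmetric argument for the head of $f_i$ gives $p\le\ell+h+1+\sigma$.

The $h-2$ edges $f_i$ thus lie in a window of $h+2\sigma$ consecutive edges, which contains $2\sigma+2$ other edges. The index $i$ is tight unless $f_i$ is next to one of these or at an end of the window. This leaves at least $h-2-(4\sigma+6)\ge h/2$ tight indices. ∎

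*Proof of Theorem 5.1.* A core edge is *light* if at most $20C$ edges of $H$ cross it. At most $hNd/20$ core edges are not light. By (P1), the expected number of indices $i$ for which one of $e_{i-1},e_i,e_{i+1}$ is not light is at most $3h/20$.

For a light edge $e$, let $T(e)$ be the set of thresholds at the ends of the edges crossing $e$. Then $|T(e)|\le40C$. Call $i$ *exceptional* if one of the following holds:

- $e_{i+1}$ is light and $t_i$ is within distance $g_{r_i-1}$ of $T(e_{i+1})$;
- $e_{i-1}$ is light and $t_i$ is within distance $g_{r_{i-1}-1}$ of $T(e_{i-1})$.

Given $e_{i+1}$ and $r_i$, the time $t_i$ is uniform on $g_{r_i}$ values, by (P1). So the first event has probability at most $40C\cdot3\Lambda^{-5}=o(1)$. The second is symmetric.

Now let $i$ be tight and not exceptional, and let $e_{i-1},e_i,e_{i+1}$ be light. Let $(q,q')$ be the middle one of the three crossing edges. By Lemma 5.3,
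$$t_{i-1}<\theta(q)\le t_i<\theta(q')\le t_{i+1}.$$
Since $\theta(q)\in T(e_{i-1})$ and $\theta(q')\in T(e_{i+1})$, it follows that
$$g_{r_{i-1}-1}<t_i-\theta(q)\le g_{r_{i-1}}\qquad\text{and}\qquad g_{r_i-1}<\theta(q')-t_i\le g_{r_i}.$$

Thus the edge $(q,q')$ determines both scales $r_{i-1}$ and $r_i$. For a given light $e_i$, at most $20C$ pairs of scales can arise in this way. By (P1), the pair $(r_{i-1},r_i)$ is uniform on $R^2$ values and independent of $e_i$. So this case has probability at most $20C/R^2$.

Comparing with Lemma 5.5, the expected number of tight indices satisfies
$$(1-o(1))\frac h2\le\frac{3h}{20}+o(h)+\frac{20C}{R^2}\,h.$$
For large $\Lambda$ this yields $C\ge R^2/60$, and so $|H|\ge mR^2/120$. Finally, $\log m=\Theta(\Lambda\log\Lambda)$, which gives $R=\Theta(\log m/(\log\log m)^2)$. ∎

The proof uses only which words have a positive count. Theorem 5.1 therefore also holds for nonnegative representations that approximate every count within an arbitrary multiplicative factor.

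## 6 Conclusion

For random walk features without waiting times, the quadratic directed line graph expansion can be replaced by a graph with $O(m\log^2m)$ edges and designated start and stop vertices. For unrestricted labels and one edge per step, we determined the optimal size for every walk length and showed that real weights do not improve its order. With two labels and nonnegative weights, the worst-case size for preserving all lengths is determined, for infinitely many $m$, up to a factor $O((\log\log m)^4)$.

It remains open to close this gap, and to decide whether negative weights help when there are only two labels. Our expansion is not claimed to preserve Weisfeiler–Lehman features.
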